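\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\links}{links}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\rt}{root}

\title{Logical Hidden Markov Models Are Complete for Identifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logical hidden Markov model (LOHMM) handles an identifier by binding it to a variable and reproducing it later. An ordinary hidden Markov model (HMM) can also hash, sort or add up identifiers. We show that this extra freedom is asymptotically worthless on data whose distribution is invariant under renaming. Every HMM with $n^\kappa$ states over $n$ identifiers can be converted into a constant-free LOHMM of polynomial size and of any given arity $K>\kappa$. Its log-loss per symbol exceeds that of the HMM by $O(n^{-(K-\kappa)/(2K+1)}\log n)$ at most, on all invariant sources at once.

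For $K\ge2$ the condition $K>\kappa$ is necessary, and for $\kappa>1$ the exponent is optimal up to a factor that tends to two as $K$ grows. Exact conversion is impossible: an invariant HMM with $4n$ states can require arity above $n/20$. Finally, we determine the best log-loss attainable with $n^K$ states, up to a constant per symbol. It is $\log n$ per miss of an optimal cache with $K$ slots, and one LOHMM whose size does not depend on $n$ attains it.
\end{abstract}

\section{Introduction}

Hidden Markov models (HMMs) emit flat symbols, but many sequences are made of structured ones. A \textsc{Unix} session such as $\mathtt{emacs(paper)},\mathtt{ls},\mathtt{latex(paper)}$ contains commands, and it also contains an \emph{identifier}, the file name. How the name is spelled is of no importance. What a model should capture is that the file being compiled is the file that was edited. \citet{KDR06} introduced logical hidden Markov models (LOHMMs) for such data. States and outputs are logical atoms, and unification carries a name from one step to the next. They showed that a LOHMM can be much smaller than its own grounding, and they found in experiments that unification improves the likelihood.

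These comparisons do not tell us whether variables and unification are the right way to upgrade HMMs. The real competitor of a LOHMM is the best HMM that one could fit, and an HMM need not treat names as opaque. With $n^2$ states over $n$ names it can hold two names. It can instead hold one bit each of $2\log_2n$ names, keep a checksum of thousands of them, or use their alphabetical order. It can also entangle all of this with its model of the commands. This raises three questions about data in which the spelling of identifiers does not matter.
\begin{description}
\item[(Q1)] Can every small HMM be matched by a small LOHMM that mentions no identifier?
\item[(Q2)] How many variables does this take, and can the match be exact?
\item[(Q3)] How much likelihood does unification gain, compared with every other use of the same memory?
\end{description}

Our main result answers {\bf (Q1)} positively. An HMM with $N$ states can be lifted to a LOHMM whose arity is the smallest integer above $\log N/\log n$. For fixed $\log N/\log n$, the loss in log-likelihood per symbol vanishes polynomially in $n$. Nothing is assumed about the HMM, which need be neither symmetric nor a good model. Nothing is assumed about the data except invariance under renaming. For {\bf (Q2)}, we show that this arity is optimal and that exact lifting can be exponentially expensive. For {\bf (Q3)}, we show that, up to a constant per symbol, the best use of $n^K$ states is to unify $K$ variables.

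The obvious way to lift an HMM is to average it over all $n!$ renamings, but the resulting model has to remember a renaming. Our construction runs the HMM on placeholder names that are fixed in advance, and uses it only to decide which relation symbols occur and where names repeat. When too many repetitions are pending, the HMM is restarted, and $K$ real names are carried across the restart by unification. A duality argument shows that the restarts can be placed so that these $K$ names pay for everything the HMM has forgotten.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:pure} defines the LOHMMs that we consider. Section~\ref{sec:lift} presents the lifting theorem and its construction. Section~\ref{sec:limits} treats {\bf (Q2)} and {\bf (Q3)}. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes. Complete proofs are given in the appendices.

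\section{Logical Preliminaries}\label{sec:prelim}

Let $D=\{1,\dots,n\}$, $n\ge3$, be a set of identifiers, also called \emph{names}. Let $\Gamma$ be a finite nonempty set of relation symbols of arity at most $r$, where $r\ge1$. Arguments that are not identifiers, such as the type of a user, are regarded as part of the relation symbol. The set $A$ of \emph{observations} consists of the ground atoms $\mathtt p(a_1,\dots,a_j)$ with $\mathtt p/j\in\Gamma$ and $a_i\in D$. A \emph{word} is a sequence $x\in A^T$, and its \emph{skeleton} is its sequence of relation symbols. A \emph{renaming} is a permutation $\sigma$ of $D$. It acts on atoms and words argument by argument. Logarithms are natural, and $(n)_d=n(n-1)\cdots(n-d+1)$.

An \emph{HMM} $Q$ has $N$ states, an initial distribution, and probabilities $q(s,o,s')$ of emitting $o\in A$ and moving to $s'$ from state $s$. We write $Q(x)$ for the probability that the output begins with $x$. We write $Q_s$ for the model started in $s$, and $Q_*=\frac1N\sum_sQ_s$. Whatever the initial distribution, all words $y,z$ satisfy the \emph{restart inequality}
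\begin{equation}\label{eq:restart}
Q(yz)\le Q(y)\max_sQ_s(z)\le Q(y)\cdot N\,Q_*(z).
\end{equation}
Any recurrent predictor whose internal state takes $N$ values is an HMM in this sense.

A \emph{source} $P$ is the distribution of an infinite sequence $X_1X_2\cdots$ of observations. It is \emph{invariant} if no renaming changes it. It need not be stationary or hidden Markov. The \emph{loss} of a model $Q$ on $P$ is
\[
L_P(Q)=\limsup_{T\to\infty}\frac1T\,\E\bigl[-\log Q(X_1\cdots X_T)\bigr].
\]
We also use the loss on a single word whose names have been scrambled by a uniformly random renaming $\sigma$,
\[
\bar L_Q(x)=\E_\sigma\bigl[-\log Q(\sigma x)\bigr]\in[0,\infty].
\]
For an invariant source, $\E[-\log Q(X_1\cdots X_T)]=\E[\bar L_Q(X_1\cdots X_T)]$. Bounds in terms of $\bar L_Q$ therefore apply to all invariant sources.

\section{Pure Logical Hidden Markov Models}\label{sec:pure}

A LOHMM \citep{KDR06} is given by finitely many \emph{abstract transitions} $p:\mathtt H\xleftarrow{\mathtt O}\mathtt B$. The head $\mathtt H$ and the body $\mathtt B$ are atoms over \emph{state predicates}, and $\mathtt O$ is an atom over $\Gamma$. In a ground state, the model takes the most specific body that matches the state and chooses a transition with that body according to the probabilities $p$. It draws the variables that are still unbound from a \emph{selection distribution}, emits $\mathtt O$, and moves to $\mathtt H$. The initial state is drawn using clauses $p:\mathtt H\leftarrow\mathtt{start}$. We assume that every reachable state has a most specific matching body.

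\begin{defn}
A LOHMM is \emph{pure} if no constant or functor occurs in its clauses and the selection distribution draws the unbound variables independently and uniformly from $D$. Its \emph{arity} is the largest arity of a state predicate.
\end{defn}

This is the treatment of identifiers proposed by \citet[Section~5.1]{KDR06}. Bodies may repeat variables, so equality tests are allowed. A pure LOHMM is \emph{equivariant}: its initial distribution is invariant, and a ground step $(s,o,s')$ has the same probability as $(\sigma s,\sigma o,\sigma s')$. With arity $K$, it is an HMM that has at most $n^K$ states per predicate.

We need some vocabulary for the ways in which names are passed along. The \emph{slots} of a skeleton $\gamma\in\Gamma^T$ are the argument positions $(t,i)$, where $i$ is at most the arity of $\gamma_t$. They are ordered lexicographically. \emph{Gap} $g$, for $1\le g<T$, lies between times $g$ and $g+1$. A pair of slots $(t,i)<(t',i')$ \emph{crosses} the gaps $t,\dots,t'-1$.

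\begin{defn}
A \emph{linking} $I$ is a set of such pairs in which no slot is a left end twice or a right end twice. It partitions the slots into \emph{chains}, whose number is
\[
c(I)=(\text{number of slots})-|I|.
\]
The \emph{width} of $I$ is the largest number of its pairs that cross one gap. The \emph{random instance} of $(\gamma,I)$ is the word with skeleton $\gamma$ in which each chain carries an independent uniform name.
\end{defn}

For a word $x$, let $\links(x)$ be the linking that joins every occurrence of a name to the next occurrence of that name. If $x$ has skeleton $\gamma$ and $I\subseteq\links(x)$, then the random instance of $(\gamma,I)$ equals $x$ with probability $n^{-c(I)}$.

A set $C$ of gaps, called \emph{cuts}, splits $x$ into \emph{phases} $x^0,\dots,x^{|C|}$. The next lemma is the min-max theorem for packing intervals, in the form that we need.

\begin{lem}\label{lem:dual}
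For every word $x$ and every $K\ge1$ there are a linking $I\subseteq\links(x)$ of width at most $K$ and a set $C$ of cuts with the following properties. The set $I^\circ$ of all pairs of $\links(x)$ that cross no cut is contained in $I$. If $d_j$ is the number of distinct names in phase $x^j$, then
\[
c(I^\circ)=\sum_jd_j\qquad\text{and}\qquad c(I)=c(I^\circ)-K|C|.
\]
\end{lem}

Thus $K$ variables suffice to reproduce all repetitions inside the phases and, in addition, $K$ repetitions per cut.

\begin{exam}\label{ex:run}
Let $x=\mathtt{emacs(a)},\mathtt{emacs(b)},\mathtt{latex(a)},\mathtt{latex(b)}$ and $K=1$. Identify each slot with its time. Then $\links(x)=\{(1,3),(2,4)\}$, and both pairs cross gap~$2$. We may take $I=\{(1,3)\}$ and $C=\{2\}$. Here $I^\circ=\emptyset$, $d_0=d_1=2$, and $c(I)=3$.
\end{exam}

\section{Lifting Hidden Markov Models}\label{sec:lift}

The cost of the forward procedure of \citet{KDR06} is governed by the number of ground states that have positive probability after an observed prefix. We call the largest such number the \emph{trellis width}.

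\begin{thm}[Lifting]\label{thm:lift}
Let $Q$ be any HMM over $A$ with $N$ states. Let $K,\ell\ge1$ be integers such that
\begin{equation}\label{eq:hyp}
N\,(r\ell)^{2K+1}\le n^K,
\end{equation}
and put $b=1+\ell\log(|\Gamma|n^r)$. There is a pure LOHMM $M$ of arity at most $K$ such that, for every $T$ and every $x\in A^T$,
\begin{equation}\label{eq:lift}
-\log M(x)\;\le\;\bar L_Q(x)+\Bigl\lceil\frac T\ell\Bigr\rceil\log\bigl(15Nb^3\bigr).
\end{equation}
The model $M$ has at most $N(r\ell+2)^Kb^4$ state predicates and trellis width at most $N(r\ell+2)^{2K}b^4$.
\end{thm}

The model $M$ depends on $Q$ but not on the data. For fixed $K$ and $\Gamma$, the proof constructs it by a randomized procedure that uses polynomially many arithmetic operations and succeeds with probability at least $0.4$.

\begin{cor}[Completeness]\label{cor:complete}
Fix $\Gamma$, a real $\kappa>0$ and an integer $K>\kappa$. For all large $n$ and every HMM $Q$ with at most $n^\kappa$ states, there is a pure LOHMM $M$ of arity at most $K$ and of size polynomial in $n$ such that every invariant source $P$ satisfies
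\[
L_P(M)\le L_P(Q)+O\bigl(n^{-(K-\kappa)/(2K+1)}\log n\bigr).
\]
\end{cor}

This is Theorem~\ref{thm:lift} with $\ell=\lfloor n^{(K-\kappa)/(2K+1)}/r\rfloor$. A smaller $\ell$ trades accuracy for size. If $\ell=\lfloor n^\delta\rfloor$ for a small fixed $\delta>0$, then the excess loss is $O(n^{-\delta}\log n)$, while the number of predicates and the trellis width are at most $Nn^{(2K+5)\delta}$ for large $n$. So the trellis of $M$ is hardly wider than that of $Q$.

The theorem also characterizes the expressive power of pure LOHMMs. The difference between the expected log-losses of two models equals the difference between their Kullback--Leibler divergences from the source. Together with grounding, this gives the following.

\begin{cor}\label{cor:capture}
Fix $\Gamma$, and let $P_n$ be an invariant source over $n$ names for each $n$. The following are equivalent as $n\to\infty$.
\begin{enumerate}
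\item There are HMMs with polynomially many states whose divergence rate from $P_n$ tends to $0$.
\item There are pure LOHMMs with bounded arity and polynomially many predicates whose divergence rate from $P_n$ tends to $0$.
\end{enumerate}
\end{cor}

We now describe the construction. The model works in blocks of $\ell$ steps. Put $w=r\ell$, and consider words of a fixed length $h\le\ell$.

\begin{defn}\label{def:plan}
A \emph{plan} $(\gamma,I,C)$ consists of a skeleton $\gamma\in\Gamma^h$, a linking $I$ of width at most $K$, and a set $C$ of cuts. Let $I^\circ$ be the set of pairs of $I$ that cross no cut. A \emph{key} is an injection $u:\{1,\dots,\ell\}\times\{1,\dots,r\}\to D$. The \emph{placeholder word} $v$ of the plan under $u$ has skeleton $\gamma$, and each chain of $I^\circ$ carries in $v$ the name that $u$ assigns to its first slot. If $v^0,\dots,v^{|C|}$ are the phases of $v$, the \emph{weight} of the plan is
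\begin{equation}\label{eq:weight}
W_u(\gamma,I,C)=w^{-(2K+1)|C|}\;n^{c(I^\circ)}\prod_{j=0}^{|C|}Q_*(v^j).
\end{equation}
Let $Z_u$ be the total weight of all plans of length $h$. If $Z_u>0$, the distribution $M_u$ on $A^h$ draws a plan with probability $W_u/Z_u$ and outputs the random instance of $(\gamma,I)$.
\end{defn}

\begin{exam}
The plan of Example~\ref{ex:run} has the placeholder phases $\mathtt{emacs}(u_1),\mathtt{emacs}(u_2)$ and $\mathtt{latex}(u_3),\mathtt{latex}(u_4)$, which $Q$ scores separately. Its output is $\mathtt{emacs(X)},\mathtt{emacs(Y)},\mathtt{latex(X)},\mathtt{latex(Z)}$, with independent uniform values for the three variables. The placeholders influence only the probability of this plan.
\end{exam}

Three facts make the construction work. First, the cuts pay for themselves. By \eqref{eq:restart}, a cut loses a factor of at most $N$ in likelihood, and describing it costs a factor $w^{2K+1}$. By Lemma~\ref{lem:dual}, it gains a factor $n^K$ through unification. Condition \eqref{eq:hyp} says that the gain prevails.

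Second, $M_u$ is a small LOHMM. Different chains must get different placeholders, since otherwise the same output of $Q$ would be counted for many plans and $Z_u$ could be huge. Checking that many names are distinct would take a great deal of memory. A key that is fixed in advance makes the check unnecessary.

Third, few keys are needed. A random key is as good as $\bar L_Q$ on average. Since this is an average of logarithms of probabilities, a polynomial number of keys contains a good one for every word. Appendix~\ref{app:lift} proves these facts.

\section{Limits and Benefits of Unification}\label{sec:limits}

The first two results of this section answer {\bf (Q2)}. They hold however many predicates the LOHMM has. The third result answers {\bf (Q3)}.

\subsection{On the Necessary Arity}

Consider a user who lists $m$ files and then visits each of them once, in random order. A LOHMM can keep $K$ of the names, but it has to guess when each of them will return. An HMM can keep a checksum of the list, and a checksum does not depend on the order.

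\begin{thm}\label{thm:price}
Fix an integer $K$ and a real $\kappa$ with $1<\kappa\le K$, and let $\Gamma$ consist of one unary symbol. For all large $n$ there are an invariant source $P$ and an HMM $Q$ with at most $n^\kappa$ states such that every pure LOHMM $M$ of arity at most $K$ satisfies
\[
L_P(M)\ge L_P(Q)+\frac1{65K}\,n^{-(K-\kappa)/(K-1)}.
\]
\end{thm}

At $\kappa=K$ the gap is a positive constant. Hence, for $K\ge2$, pure LOHMMs of arity $K$ match all HMMs with at most $n^\kappa$ states up to a vanishing loss \emph{if and only if} $K>\kappa$. For $1<\kappa<K$, the exponents in Corollary~\ref{cor:complete} and Theorem~\ref{thm:price} differ by the factor $(2K+1)/(K-1)$.

\subsection{On Exact Lifting}

In Theorem~\ref{thm:price}, the HMM is not itself invariant. One might hope that an HMM that generates an invariant source can always be lifted without any loss. This fails badly.

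Let $\Gamma=\{\mathtt{toggle}/1,\mathtt{yes}/0,\mathtt{no}/0\}$, and think of $n$ files that are being opened and closed. The \emph{toggle source} works in rounds, each of which starts with all files closed. At each step, with probability $1/2$, it emits $\mathtt{toggle}(a)$ for a uniform name $a$. Otherwise it ends the round. It then emits $\mathtt{yes}$ with probability $\lfloor|z|/2\rfloor/n$ and $\mathtt{no}$ with the remaining probability, where $z$ is the set of names toggled an odd number of times in the round. This source is invariant.

\begin{thm}\label{thm:exact}
Let $n\ge20$. The toggle source is generated by an HMM with $4n$ states. Every pure LOHMM that generates it has a reachable state containing more than $n/20$ distinct names, and so has more than $(n/\eu)^{n/20}$ reachable ground states.
\end{thm}

The small HMM uses the order of the names to select every second open file. The order leaves no trace in the distribution of the output, and yet it saves exponentially many states. By contrast, Corollary~\ref{cor:complete} approximates the same source with arity two and vanishing divergence rate.

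\subsection{Benefits of Unification}

Define
\[
\miss_K(x)=\min\{c(I):I\subseteq\links(x),\ I\text{ has width at most }K\}.
\]
For unary atoms, this is the least number of misses of a cache with $K$ slots that knows the requests in advance and may decline to store a requested name. It is a version of the offline paging problem of \citet{Belady66}.

\begin{thm}\label{thm:cache}
Let $K\ge1$.
\begin{enumerate}
\item[(a)] Every HMM $Q$ with at most $n^K$ states satisfies, for all $x\in A^T$,
\[
\bar L_Q(x)\ge\miss_K(x)\log n-rT.
\]
\item[(b)] There is a pure LOHMM $U_K$ with one state predicate, of arity $K$, such that for all $x\in A^T$,
\[
-\log U_K(x)\le\miss_K(x)\log n+T\log\bigl(|\Gamma|(K+r)^{2r}\bigr).
\]
It has at most $|\Gamma|(K+r)^{2r}$ abstract transitions, and they do not depend on $n$.
\end{enumerate}
\end{thm}

So each repetition that unification captures is worth $\log n$, and to leading order no other use of $n^K$ states is worth more. On every invariant source, the untrained model $U_K$ is within a constant per symbol of the best HMM with $n^K$ states, and the constant does not depend on $n$. This extends the size comparison of \citet{KDR06} from the grounding of a LOHMM to all HMMs with the same number of states.

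\section{Related Work}\label{sec:related}

Our results touch two lines of research. The first concerns logical and symmetric models, and the second concerns prediction with bounded memory.

In the first line, the starting point is \citet{KDR06}. Their expressivity theorem embeds probabilistic context-free grammars into LOHMMs by means of functors, and it does not concern identifiers. \citet{KR05} search for good LOHMM structures. Theorem~\ref{thm:lift} shows that, on invariant data, the space of pure structures contains a model almost as good as any given HMM. \citet{JS20} characterize projective distributions on static relational structures, which is a representation question of a different kind. We know of no earlier result that compares LOHMMs with arbitrary HMMs.

Pure LOHMMs are probabilistic relatives of register automata \citep{KF94}. Deterministic automata and automata weighted over a field have canonical minimal forms, which inherit the symmetries of their behavior. This underlies the theory of automata over names \citep{BKL14,BKM21} and the recent machine-independent characterizations of \citet{BLSY26}. HMMs have no such canonical form. Theorem~\ref{thm:exact} shows that symmetry is indeed not inherited, and Theorem~\ref{thm:lift} shows that it can be restored approximately.

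The analogous question for linear programs goes back to \citet{Yannakakis91}, and \citet{KPT12} showed that symmetry can cost a superpolynomial factor there. Our proof of Theorem~\ref{thm:exact} follows Yannakakis's strategy of using symmetry to confine each nonnegative term to a few coordinates. The small HMM is modeled on the order-based description of the parity polytope by \citet{CK05}. \citet{TW25} show that averaging over a few random group elements gives approximate symmetry, whereas exact symmetry needs exponentially more of them. Such an average of HMMs still refers to individual names. Our lifted model is exactly equivariant, and only its likelihood is approximate.

In the second line, the restart inequality is the standard argument for finite-state models \citep{ZL78}. \citet{SKLV18} show that a window of $O(\log N/\varepsilon)$ observations predicts an $N$-state HMM to within $\varepsilon$. A table over such windows has exponential size when $\varepsilon$ is polynomially small, which is the regime of Corollary~\ref{cor:complete}. The separation of a word into its names and its pattern of repetitions is familiar from \citet{OSZ04}. Lower bounds on the memory needed for copying and for key-value recall were given by \citet{JBKM24}, \citet{Arora24} and \citet{WBS26}. The last of these also show that storing some of the values in full is optimal for their task. Those bounds concern particular tasks, whereas Theorem~\ref{thm:cache} covers every pattern of repetitions and allows hidden states.

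We use three further standard tools: the linear program for interval packing \citep{AS87,Schrijver86}, the renormalization of weighted models by backward sums \citep{AMP99}, and the sampling of a few random seeds that serve all inputs \citep{Newman91}.

\section{Conclusions}\label{sec:concl}

On data that are invariant under renaming, LOHMMs of bounded arity capture, up to a vanishing loss, everything that HMMs of polynomial size can do. We have determined the arity at which this happens, shown that the loss cannot be removed, and quantified the value of unification in terms of optimal caching.

Several questions remain. The optimal exponent of the loss lies between $(K-\kappa)/(2K+1)$ and $(K-\kappa)/(K-1)$ for $1<\kappa<K$, and we have not determined it. Our results concern uniform selection distributions and models without functors. Finally, the lifting theorem starts from a given HMM. It does not say that Baum--Welch training will find the lifted model from data.

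\appendix

\section{Proof of Lemma~\ref{lem:dual}}

Consider the linear program with one variable $y_\lambda\in[0,1]$ for each $\lambda\in\links(x)$ that maximizes $\sum_\lambda y_\lambda$ subject to
\[
\sum_{\lambda\text{ crosses }g}y_\lambda\le K\quad\text{for every gap }g.
\]
In each column of its matrix the ones are consecutive. Such a matrix is totally unimodular, so the program and its dual have integral optimal solutions of equal value \citep[Chapter~19]{Schrijver86}. An integral primal optimum is a linking $I\subseteq\links(x)$ of width at most $K$.

The dual minimizes $K\sum_gz_g+\sum_\lambda z'_\lambda$ over $z,z'\ge0$ subject to
\[
z'_\lambda+\sum_{g\text{ crossed by }\lambda}z_g\ge1\quad\text{for every }\lambda.
\]
In an integral optimum, $z$ is the indicator of a set $C$ of gaps, and $z'$ is the indicator of the set $I^\circ$ of pairs that cross no gap of $C$. Hence $|I|=K|C|+|I^\circ|$. At most $K|C|$ pairs of $I$ lie outside $I^\circ$, so $I^\circ\subseteq I$ and $c(I)=c(I^\circ)-K|C|$. A chain of $I^\circ$ consists of all occurrences of one name in one phase, so $c(I^\circ)=\sum_jd_j$. \qed

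\section{Proof of Theorem~\ref{thm:lift}}\label{app:lift}

Recall that $w=r\ell$. Condition \eqref{eq:hyp} implies $w^2\le n$, so keys exist. In the next three lemmas we fix $h\le\ell$. Expectations $\E_u$ refer to a uniformly random key.

\begin{lem}\label{lem:Z}
$\E_u Z_u\le2\eu$.
\end{lem}

\begin{proof}
Fix $C$, $\gamma$ and $I^\circ$, and let $d=c(I^\circ)\le w$. The placeholder word $v$ is uniform on the $(n)_d$ words with skeleton $\gamma$ and $\links(v)=I^\circ$. Since $d^2\le n$, we have $(n)_d\ge n^d(1-d^2/(2n))\ge n^d/2$. Therefore
\[
\E_u\Bigl[n^d\prod_jQ_*(v^j)\Bigr]\le2\sum_{v}\prod_jQ_*(v^j),
\]
where the sum is over those $(n)_d$ words. Different choices of $(\gamma,I^\circ)$ give disjoint sets of words, and $\prod_jQ_*(v^j)$ is a probability distribution on $A^h$. So, for fixed $C$, the left-hand sides add up to at most $2$.

The rest of the plan, $I\setminus I^\circ$, is determined by listing for each cut the at most $K$ pairs of $I$ that cross it. If there is a gap at all, then $w\ge2$, and at most $w^2/4$ pairs of slots cross a given gap. This leaves at most $(1+w^2/4)^K\le w^{2K}$ choices per cut. Hence
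\[
\E_uZ_u\le2\sum_Cw^{2K|C|}w^{-(2K+1)|C|}=2(1+1/w)^{h-1}\le2\eu.\qedhere
\]
\end{proof}

Write $\bar L_*(x)=\E_\sigma[-\log Q_*(\sigma x)]$.

\begin{lem}\label{lem:avg}
Let $x\in A^h$ and $\bar L_*(x)<\infty$. Then $Z_u>0$ for every key $u$, and
\[
\E_u\bigl[-\log M_u(x)\bigr]\le\bar L_*(x)+\log(2\eu).
\]
\end{lem}

\begin{proof}
Let $\gamma$ be the skeleton of $x$, and take $I$ and $C$ from Lemma~\ref{lem:dual}. Then $(\gamma,I,C)$ is a plan, and its set $I^\circ$ is the one in that lemma. The chains of $I^\circ$ in phase $j$ correspond to the distinct names of $x^j$. So, for a random key, the placeholder phase $v^j$ has the same distribution as $\sigma x^j$.

By \eqref{eq:restart}, $Q_*(\sigma x)\le N^{|C|}\prod_jQ_*(\sigma x^j)$ for every $\sigma$. Taking logarithms and expectations gives
\begin{equation}\label{eq:phases}
\E_u\log\Bigl(N^{|C|}\prod_jQ_*(v^j)\Bigr)\ge-\bar L_*(x).
\end{equation}
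In particular, this plan has positive weight under every key.

The plan outputs $x$ with probability $n^{-c(I)}$, and $c(I)=c(I^\circ)-K|C|$. By \eqref{eq:weight} and \eqref{eq:hyp},
\[
Z_uM_u(x)\ge\Bigl(\frac{n^K}{w^{2K+1}}\Bigr)^{|C|}\prod_jQ_*(v^j)\ge N^{|C|}\prod_jQ_*(v^j).
\]
Now use \eqref{eq:phases}, together with $\E_u\log Z_u\le\log(2\eu)$, which follows from Lemma~\ref{lem:Z} and Jensen's inequality.
\end{proof}

\begin{lem}\label{lem:impl}
If $Z_u>0$, then $M_u$ is generated by pure abstract transitions that lead in exactly $h$ steps from one nullary predicate to another. They use at most $(h-1)N(w+2)^K$ intermediate predicates, of arity at most $K$. Every variable in a head also occurs in the body or in the output of its transition.
\end{lem}

\begin{proof}
We first build a weighted graph with layers $0,\dots,h$. Layer $0$ is a single source node, and layer $h$ is a single sink. A node of any other layer $t$ consists of a state $s$ of $Q$ and a list of at most $K$ \emph{labels}. A label is one of the $w$ possible slots or the symbol $\bot$. So a layer has at most $N(w+2)^K$ nodes.

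The list has one entry for each pair of $I$ that crosses gap $t$, in the order of the left ends. The label is $\bot$ if the pair crosses a cut $g\le t$. Otherwise it is the first slot of the $I^\circ$-chain that contains the left end of the pair.

There is one edge from a node of layer $t-1$ to layer $t$ for each way of making the following choices. Its weight is the product of the factors mentioned.
\begin{enumerate}
\item If $t=1$, start with the empty list and choose a state $s$, with factor $1/N$.
\item Choose $\gamma_t$, and treat its slots $\xi$ in order. Either remove one entry from the list, meaning that its pair ends at $\xi$, or remove none. If an entry with a label $\eta\ne\bot$ was removed, put $\rt(\xi)=\eta$. Otherwise put $\rt(\xi)=\xi$, with factor $n$. Then choose whether a pair starts at $\xi$, and if so append the label $\rt(\xi)$. After the last slot, the list must have at most $K$ entries, and it must be empty if $t=h$.
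\item Let $v_t$ be the atom with symbol $\gamma_t$ that has the name $u(\rt(\xi))$ in each slot $\xi$. Choose the next state $s'$, with factor $q(s,v_t,s')$.
\item If $t<h$, choose whether gap $t$ is a cut. If it is, replace all labels by $\bot$ and replace $s'$ by a freely chosen state, with factor $w^{-(2K+1)}/N$.
\end{enumerate}
Paths from the source to the sink correspond bijectively to plans together with one state sequence of $Q$ for each phase. The slot $\rt(\xi)$ is the first slot of the $I^\circ$-chain of $\xi$. Hence $v_1\cdots v_h$ is the placeholder word, and the factor $n$ occurs $c(I^\circ)$ times. Summing the path weights over the state sequences gives \eqref{eq:weight}.

Let $\beta(y)$ be the total weight of the paths from node $y$ to the sink, so that $\beta(\text{source})=Z_u$. Delete the nodes with $\beta=0$, and multiply the weight of each edge $y\to y'$ by $\beta(y')/\beta(y)$. The weights leaving each node other than the sink now sum to $1$. The resulting Markov chain draws each plan with probability $W_u/Z_u$.

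Finally, turn each node into a predicate with one argument per list entry, and turn each edge into an abstract transition with the probability of that edge. The body has distinct variables, one per entry. In the output, a slot at which a pair ends takes the variable of the removed entry, whatever its label. Every other slot takes a new variable. An appended entry takes the variable of its slot, and the head lists the variables of the final list. Identical transitions are merged by adding their probabilities.

No constant occurs in these transitions, since $u$ affects only their probabilities. Each predicate has a single body, so no conflict between bodies arises. Along a path, one new uniform name is drawn for each chain of $I$ and is copied to all slots of that chain. The output is therefore the random instance of $(\gamma,I)$.
\end{proof}

\paragraph{Choosing the keys.}
Let $F$ be the model that emits independent uniform relation symbols with independent uniform names. It is pure and needs no memory. We put $M_u=F$ whenever $Z_u=0$. Since $n\ge3$, we have $\ell\le b-1$. Every word $x$ of length at most $\ell$ has $F(x)\ge\eu^{-(b-1)}$, and there are at most $\frac32\eu^{b-1}$ such words.

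For each such word let $a(x)=\bar L_*(x)+\log(2\eu)$, and let $M_u(x)$ refer to the construction for $h=|x|$. If $a(x)>b-1$, then $F(x)\ge\eu^{-a(x)}$. Suppose instead that $a(x)\le b-1$. The variable $-\log M_u(x)$ is nonnegative, and by Lemma~\ref{lem:avg} its mean is at most $a(x)$. Markov's inequality gives
\[
\Pr_u\bigl[M_u(x)\ge\eu^{-a(x)-1}\bigr]\ge1-\frac{a(x)}{a(x)+1}\ge\frac1b .
\]
Draw $J=\lceil b^2\rceil$ keys independently. They all fail for a given $x$ with probability at most $\eu^{-J/b}\le\eu^{-b}$. The probability that this happens for some $x$ is at most $3/(2\eu)<0.6$. Fix keys for which it happens for no $x$.

\paragraph{Assembling the model.}
The model $M$ starts in a nullary predicate $\mathtt{sync}$ and returns to it after every $\ell$ steps. On leaving $\mathtt{sync}$, it chooses uniformly among $\ell J+1\le b^3$ components. One component runs $F$ for $\ell$ steps. The others are indexed by a length $h\le\ell$ and one of the $J$ keys. They run $M_u$ for $h$ steps and then $F$ for $\ell-h$ steps. The choice of the component is merged into its first transition, and the steps of $F$ use $\ell-1$ shared nullary predicates that count time.

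By Lemma~\ref{lem:impl}, the number of predicates is at most
\[
\ell+\ell J(\ell-1)N(w+2)^K\le N(w+2)^Kb^4.
\]
Every argument of a state has been emitted in the current block. Given the observations, there are at most $w$ possible values for it. This gives the bound on the trellis width. For fixed $K$ and $\Gamma$ the graphs of Lemma~\ref{lem:impl} have polynomial size, and $\beta$ is computed by one backward pass.

Every word $y$ of length at most $\ell$ now satisfies $M(y)\ge b^{-3}\eu^{-a(y)-1}$, that is,
\[
-\log M(y)\le\bar L_*(y)+\log(2\eu^2b^3).
\]
Split an arbitrary $x\in A^T$ into $k=\lceil T/\ell\rceil$ blocks $y_1,\dots,y_k$ of length $\ell$, the last one possibly shorter. Then $M(x)=\prod_iM(y_i)$. By \eqref{eq:restart}, $Q(\sigma x)\le\prod_iNQ_*(\sigma y_i)$, and so $\sum_i\bar L_*(y_i)\le\bar L_Q(x)+k\log N$. Since $2\eu^2<15$, inequality \eqref{eq:lift} follows. \qed

\section{Proof of Theorem~\ref{thm:price}}

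There is only one relation symbol, so we identify observations with names. We first describe what an arbitrary pure LOHMM can do.

\begin{lem}\label{lem:normal}
Let $M$ be pure of arity at most $K$, let $n>2K$, and let $s$ be a reachable ground state. The distribution $M_s$ of the next $T$ names is a mixture of distributions $\nu$. For each $\nu$ there is a partition of $\{1,\dots,T\}$ into classes with the following properties.
\begin{enumerate}
\item[(i)] Under $\nu$, all positions of a class carry the same name.
\item[(ii)] At most $K$ classes are designated \emph{old}. They carry fixed, pairwise distinct names.
\item[(iii)] If $c$ classes are not old, then every word has probability at most $(n-2K)^{-c}$.
\item[(iv)] For each gap, at most $K$ classes have positions on both sides of it.
\end{enumerate}
\end{lem}

\begin{proof}
Call the orbit of a ground step $(s_{t-1},o_t,s_t)$ under renaming its \emph{type}. By equivariance, the distribution of the next type depends only on the orbit of the current state, and this orbit is determined by the previous type. Given $s_{t-1}$ and the type, the names of $(o_t,s_t)$ that do not occur in $s_{t-1}$ are drawn uniformly without replacement from the names outside $s_{t-1}$. There are at most $K+1$ of them, so each draw is uniform on at least $n-2K$ names. We may therefore sample all types first and make the draws afterwards. Let $\nu$ be the distribution of the output for a fixed sequence of types.

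Follow each name of $s$, and each drawn name, for as long as it stays in the state. The positions at which it is emitted, up to and including the step in which it is dropped, form a class if there are any. These classes depend only on the types. The old classes are those that come from $s$. Properties (i) and (ii) are immediate. A word prescribes the outcomes of $c$ draws, which gives (iii). A class with positions on both sides of gap $g$ has its name in $s_g$, which gives (iv).
\end{proof}

Put $\alpha=(K-\kappa)/(K-1)\in[0,1)$ and $m=\lceil64Kn^\alpha\rceil$, so that $2K\le m=o(n)$. The source $P$ emits independent blocks $X=YY'$. Here $Y$ is a uniform sequence of $m$ distinct names, and $Y'$ is a uniformly random rearrangement of $Y$. This source is invariant.

\paragraph{The loss of a LOHMM.}
Let $\nu$ be one of the distributions of Lemma~\ref{lem:normal} for $T=2m$. We bound $\E\,\nu(X)$. It is zero unless every class has at most one position in each half of the block. In that case, let $i$ be the number of classes with two positions and let $j$ be the number of old classes. Then $i,j\le K$, and $2m-i-j$ classes are not old.

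The rearrangement matches the $i$ pairs of positions with probability $1/(m)_i$. Given the rearrangement, the old classes prescribe $j$ distinct values for entries of $Y$, and these are met with probability at most $1/(n)_j$. Using $(m)_i\ge(m/2)^i$ and $(n)_j\ge(n-2K)^j$, we obtain
\[
\E\,\nu(X)\le\frac{(n-2K)^{-(2m-i-j)}}{(m)_i\,(n)_j}\le(n-2K)^{-2m}\Bigl(\frac{2n}m\Bigr)^K=:\theta .
\]
Thus $\E\,M_s(X)\le\theta$ for every reachable $s$. The blocks are independent. Summing over the states at the block boundaries, from the last block backwards, shows that $M$ gives the first $k$ blocks an expected probability of at most $\theta^k$. By Jensen's inequality,
\begin{equation}\label{eq:lossM}
2m\,L_P(M)\ge2m\log(n-2K)-K\log(2n/m).
\end{equation}

\paragraph{The loss of an HMM.}
Let $R=\lfloor n^\kappa/(2m)\rfloor$, which tends to infinity. For a map $\chi:D\to\mathbb Z_R$, let $\chi(y)$ denote the sum of $\chi$ over the names of a word $y$. Let $p_j(z)$ be the probability that $j$ independent uniform names have sum $z$.

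In each block, $Q$ emits $m$ independent uniform names. It then emits $m$ independent uniform names conditioned on having the same sum. Its state consists of the position in the block and an element of $\mathbb Z_R$, so it has at most $2mR\le n^\kappa$ states. In the first half, this element is the running sum. In the second half, it is the sum $z$ that remains to be produced, and with $j$ names to go, $Q$ emits $a$ with probability $p_{j-1}(z-\chi(a))/(n\,p_j(z))$. Consequently $Q(YY')=n^{-2m}/p_m(\chi(Y))$.

Let $Y''$ consist of $m$ independent uniform names. Then $\E\,p_m(\chi(Y))=\Pr[\chi(Y'')=\chi(Y)]$. Unless $Y''$ is a rearrangement of $Y$, some name occurs once in $Y$ and not at all in $Y''$. For a uniformly random $\chi$, the two sums then agree with probability $1/R$. Hence some $\chi$ satisfies
\[
\E\,p_m(\chi(Y))\le\frac1R+\frac{m!}{n^m}.
\]
For large $n$ we have $m/n\le n^{-(1-\alpha)/2}$ and $m(1-\alpha)/2\ge K$. Thus $m!/n^m\le(m/n)^m\le n^{-K}\le1/R$. With this $\chi$, Jensen's inequality gives
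\begin{equation}\label{eq:lossQ}
2m\,L_P(Q)\le2m\log n-\log(R/2).
\end{equation}

\paragraph{Comparison.}
We have $2m\log(1-2K/n)=o(1)$ and $R/2=(1-o(1))\,n^\kappa/(4m)$. Subtracting \eqref{eq:lossQ} from \eqref{eq:lossM} yields
\[
2m\bigl(L_P(M)-L_P(Q)\bigr)\ge\log\frac{m^{K-1}n^{\kappa-K}}{2^{K+2}}-o(1)\ge\log\frac{(64K)^{K-1}}{2^{K+2}}-o(1).
\]
Since $K\ge2$, the last logarithm is at least $(6K-9)\log2\ge3\log2>2$. The $o(1)$ term does not depend on $M$. For large $n$, the difference of the losses is therefore at least $1/m\ge n^{-\alpha}/(65K)$. \qed

\section{Proof of Theorem~\ref{thm:exact}}

\paragraph{The HMM.}
At the start of each round, draw a hidden uniform name $a_0$. During the round, maintain two bits: whether $a_0\in z$, and the parity of $|\{a\in z:a<a_0\}|$. Each toggle updates these bits deterministically. At the end of the round, emit $\mathtt{yes}$ if and only if both bits are $1$. This happens exactly when $a_0$ is the second, fourth, sixth, \dots\ element of $z$. Since $a_0$ is independent of the toggles, its probability is $\lfloor|z|/2\rfloor/n$. The model has $4n$ states.

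\paragraph{A nonnegative expansion.}
Let $K=\lfloor n/20\rfloor$ and $m=\lfloor(n-1)/4\rfloor\ge4$. Then $K\le(m+1)/5$, which implies
\begin{equation}\label{eq:Km}
2K\le m\qquad\text{and}\qquad\frac{2K-2}{m-1}<\frac25 .
\end{equation}
Suppose that a pure LOHMM $M$ generates the source and that each of its reachable states contains at most $K$ distinct names.

Consider triples $(z_1,z_2,z_3)$ of subsets of $D$ with sizes $2m+1$, $2m$ and $2m$. Let $\varphi(z_1,z_2,z_3)=\lfloor|z_1\triangle z_2\triangle z_3|/2\rfloor$. For each $j$, independently, let $y_j$ be the word that toggles the elements of $z_j$ in uniformly random order. Then
\[
\E\,M(y_1y_2y_3\,\mathtt{yes})=(2n)^{-(6m+2)}\,\varphi(z_1,z_2,z_3).
\]
Split the left-hand side according to the states $s$ after $y_1$ and $s'$ after $y_1y_2$. This expresses it as
\[
\sum_{s,s'}G_s(z_1)\,G'_{s,s'}(z_2)\,G''_{s'}(z_3)
\]
with nonnegative factors. For each term, choose a set $S$ of exactly $2K$ names that contains the names of $s$ and $s'$. By equivariance, each of the three factors is unchanged by renamings that fix $S$ pointwise. The sizes of the $z_j$ are fixed, so the term depends only on the intersections $z_j\cap S$.

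Define the \emph{color} of a name to be its three membership bits. We have shown that, on triples of the given sizes,
\begin{equation}\label{eq:cone}
\varphi=\sum_{S,\rho}c_{S,\rho}\cdot\mathbf 1[\text{the coloring of }S\text{ is }\rho],\qquad c_{S,\rho}\ge0,
\end{equation}
where $|S|=2K$ and $\rho$ ranges over the colorings of $S$.

\paragraph{Three test distributions.}
Let $n_0=n-3m-1\ge m$. For $i=0,1,2$, let $\pi_i$ be the uniform distribution on the colorings of $D$ with the following numbers of names:
\[
\begin{array}{c|ccccc}
\text{color}&100&110&101&000&011\\\hline
\text{number}&2i+1&m-i&m-i&n_0-i&m+i
\end{array}
\]
All these colorings give triples of the required sizes. The symmetric difference consists of the names of color $100$, so $\varphi=i$ on the support of $\pi_i$.

A coloring $\rho$ of $S$ that uses any other color has probability $0$ under all three distributions. If $\rho$ uses the five colors $j,a_1,a_2,a_3,a_4$ times respectively, then its probability is
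\[
\pi_i(\rho)=\frac{(2i+1)_j\,(m-i)_{a_1}\,(m-i)_{a_2}\,(n_0-i)_{a_3}\,(m+i)_{a_4}}{(n)_{2K}} .
\]
If $j\le1$, then $\pi_0(\rho)>0$, because $2K\le m$. Since $\varphi=0$ on the support of $\pi_0$, this forces $c_{S,\rho}=0$.

Every term of \eqref{eq:cone} with $c_{S,\rho}\,\pi_1(\rho)>0$ therefore has $j\in\{2,3\}$ and $a_1+a_2+a_3\le2K-2$. For such a term, $(5)_j/(3)_j\ge10/3$, and $(k-2)_a/(k-1)_a=1-a/(k-1)$ for $k\in\{m,n_0\}$. By \eqref{eq:Km},
\[
\frac{\pi_2(\rho)}{\pi_1(\rho)}\ge\frac{10}3\prod_{t=1}^3\Bigl(1-\frac{a_t}{m-1}\Bigr)\ge\frac{10}3\Bigl(1-\frac{2K-2}{m-1}\Bigr)>2 .
\]
Taking expectations in \eqref{eq:cone} now gives
\[
2=\sum_{S,\rho}c_{S,\rho}\,\pi_2(\rho)>2\sum_{S,\rho}c_{S,\rho}\,\pi_1(\rho)=2,
\]
a contradiction.

So some reachable state contains $k>n/20$ distinct names. By equivariance, all of its $(n)_k$ renamings are reachable, and $(n)_k\ge(n!)^{k/n}\ge(n/\eu)^k$. \qed

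\section{Proof of Theorem~\ref{thm:cache}}

\paragraph{Part (a).}
Take $I$, $C$ and $d_j$ from Lemma~\ref{lem:dual}. By \eqref{eq:restart},
\[
Q(\sigma x)\le n^{K|C|}\,Q(\sigma x^0)\prod_{j\ge1}Q_*(\sigma x^j).
\]
The word $\sigma x^j$ is uniform on a set of $(n)_{d_j}\ge(n/\eu)^{d_j}$ words. Any distribution on words of that length therefore has an expected log-loss of at least $d_j(\log n-1)$ on it. Consequently
\[
\bar L_Q(x)\ge\Bigl(\sum_jd_j-K|C|\Bigr)\log n-\sum_jd_j=c(I)\log n-\sum_jd_j .
\]
The claim follows from $c(I)\ge\miss_K(x)$ and $\sum_jd_j\le rT$.

\paragraph{Part (b).}
The model $U_K$ starts with $1.0:\mathtt{cache}(\mathtt X_1,\dots,\mathtt X_K)\leftarrow\mathtt{start}$, and this atom is also the body of every transition. A transition chooses a relation symbol uniformly. For each slot, it makes two independent uniform choices. The first is the variable in that slot, taken from $\mathtt X_1,\dots,\mathtt X_K$ and $r$ new variables. The second is one of the $K$ head positions in which to store this variable, or none. Later slots overwrite earlier ones, and an untouched head position $i$ keeps $\mathtt X_i$. There are at most $|\Gamma|(K+r)^{2r}$ combinations of choices, and each has probability at least the reciprocal of this number.

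Let $\gamma$ be the skeleton of $x$, and let $I$ attain $\miss_K(x)$. The pairs of $I$ that cross some gap define intervals of gaps, and no gap lies in more than $K$ of them. Going from left to right, we can therefore assign a cache position to each such pair so that pairs that cross a common gap get different positions.

Now fix the choices of $U_K$ as follows. The first slot of each chain takes a new variable of its own. A pair inside one atom uses the same variable at both ends. Any other pair is stored in its cache position at its left end and is read from there at its right end. With these choices, $U_K$ outputs the random instance of $(\gamma,I)$. Hence
\[
U_K(x)\ge\bigl(|\Gamma|(K+r)^{2r}\bigr)^{-T}\,n^{-\miss_K(x)},
\]
as claimed. \qed

\end{document}
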